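# When Is Multicast Patching Optimal among Causal Codes? An Exact Criterion for Video-on-Demand with Poisson Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard bandwidth limits of reactive video-on-demand (VoD) delivery are derived for servers that send video chunks uncoded. This paper determines when these limits survive coding. We assume Poisson requests, an error-free shared link charged by average traffic, and a causal server. For clients that cache the same chunks, we prove that multicasting each chunk at its latest deadline is optimal among all zero-error codes if and only if the uncached chunks are totally ordered by an explicit urgency function. Otherwise, XORing two chunks strictly saves bandwidth. In particular, coding helps across different videos and for fixed-size intervals. For one video with random endpoints, it is useless exactly when offset times request rate is nondecreasing over the uncached part. For one video watched in full, the known logarithmic memory-bandwidth tradeoff is exact even with arbitrary, client-dependent coded caches, although a server that foresees requests can beat it. With identical uncoded caches, no code saves more than half of the bandwidth.

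## I. Introduction

A popular video is requested by many clients, but rarely at the same moment. Multicast can still serve these clients together, because a late client may buffer data sent for an earlier one. Caching the beginning of the video at the clients creates further opportunities for sharing.

Buffered data can also help a client decode coded packets. Clients that arrive at different times have heard different packets, even when their caches are identical or empty. This paper studies whether a server can profit from that difference.

### A. Related Work

For the reactive system, Eager, Vernon and Zahorjan [2] derived the logarithmic bandwidth bound under Poisson requests, and [3], [4] treated interval access. Feng, Chen and Liu [1] added client caches and proposed client caching enabled multicast patching (CCE-MP), which sends every uncached part at the latest possible time. Their Proposition 1 states that CCE-MP is optimal under any access pattern, and they compute the bandwidth of each video separately. These arguments count the transmissions of each part of a video, so they apply to uncoded delivery.

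For the proactive system, Engebretsen and Sudan [5] and Evans and Kirkpatrick [6] proved general lower bounds that match harmonic-type broadcasting. There, a client must be able to start at any time. A reactive server need only serve the requests that occur, and it can adapt its code to them.

Coded caching [7] has been extended to asynchronous requests. Reference [8] gives online heuristics, and [9] also optimizes offline schedules within a class of XOR codes. Reference [10] allows random endpoints and gives a lower bound when each time slot is decoded separately. The coding gains in these works come from differences between caches. Coding across priority levels is known to help in some fixed networks [11], [12], and XOR coding with overheard packets is well established [13].

### B. Motivation and Contributions

To our knowledge, the following questions have not been addressed. *Q1: Is the bandwidth of CCE-MP an information-theoretic limit? Q2: How does the answer depend on the access pattern?* Our contributions, all for Poisson requests, are as follows.

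- **An exact criterion.** With identical uncoded caches, CCE-MP is optimal among causal codes exactly when every two uncached chunks are comparable in urgency (Proposition 1).
- **The exact tradeoff for one video.** Under full access, prefix caching with CCE-MP is optimal among all caching schemes and causal codes, at every request rate (Proposition 2). This includes the bound of [2] as the case of empty caches.
- **Impact of the access pattern.** With identical uncoded caches, we settle the optimality of CCE-MP for the other reactive settings of [1] (Propositions 3–5), and we bound the possible saving (Proposition 6).

### C. Organization

Section II gives the model. Section III states the criterion, and Section IV applies it. Section V examines the size of the saving, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Server Module

The library consists of chunks $W_1,\dots,W_n$, which are independent uniform strings of $F$ bits. Packet lengths, cache sizes and entropies are measured in chunks. At bitrate $r$, a chunk plays for time $\Delta=F/r$. We write $x_k=k\Delta$ and $W_{<k}=(W_1,\dots,W_{k-1})$.

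### B. Network Module

A *mechanism* multicasts packets over an error-free link, finitely many in any bounded interval. Each packet is an arbitrary function of the library. The packet times, lengths and encoding functions may depend on the requests and on an independent random seed. They do not depend on the library contents, and the clients know them. The mechanism is *causal* if its choices up to time $t$ use only the seed and the requests up to time $t$.

As in [1], [2], only long-run traffic is charged, so packets take no time and receive rates are unlimited. If $N(T)$ is the total length sent by time $T$, the average bandwidth is
$$B=\limsup_{T\to\infty}\frac{E[N(T)]}{T}.$$
Multiplying by $F/f_B$, where $f_B$ is the bandwidth efficiency, converts it to Hz.

Let $X[s,t]$ denote the packets sent during $[s,t]$. Entropies are taken over the library, with the requests and the seed held fixed. Expectations are taken over the requests and the seed.

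### C. Client Module

There are finitely many client types. Requests of type $\theta$ form a Poisson process of rate $\mu_\theta>0$ on $(0,\infty)$, independently for different types. A request reveals its type to the server.

Type $\theta$ has a *lag* $d_\theta(k)\in(0,\infty]$ for chunk $k$, where $\infty$ means that the chunk is not wanted. Every chunk is wanted by some type. Clients are numbered in order of arrival. Client $j$, of type $\theta_j$, buffers every packet from its arrival time $t_j$ onward. Its *$k$-deadline* is $t_j+d_{\theta_j}(k)$. It must decode each wanted chunk without error by the corresponding deadline, using its cache and buffer.

The reactive access patterns of [1] are special cases.

- **Full access:** a client selects a video and has lag $x_k$ for its $k$-th chunk.
- **Random endpoints:** the lags are the same, but the client wants only an initial segment of the video.
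- **Fixed-size intervals:** the client wants $m$ cyclically consecutive chunks from a uniform starting point, with lags $x_1,\dots,x_m$.

The start-up delay $\Delta$ vanishes in the small-chunk limit used in [1]. We say that the caches are *common* if all clients store the same set of whole chunks, possibly empty.

## III. Optimality of CCE-MP among Causal Codes

### A. Urgency of a Chunk

CCE-MP sends $W_k$ whenever a client that lacks it reaches its $k$-deadline. These transmissions form a renewal process. The time between two of them exceeds $z$ with probability
$$Q_k(z)=\exp\Big(-\sum_\theta\mu_\theta\,(z-d_\theta(k))^+\Big).$$
With common caches, the bandwidth of CCE-MP is therefore
$$B_{\rm MP}=\sum_{k\text{ uncached}}\rho_k,\qquad \frac1{\rho_k}=\int_0^\infty Q_k(z)\,dz. \tag{1}$$

Define $g_k(z)=\rho_k\int_z^\infty Q_k(y)\,dy$ for $0\le z\le\infty$, and $g_k(z)=1$ for $z<0$. This function is continuous, and it decreases strictly from $1$ to $0$ on $[0,\infty]$. The *urgency* of chunk $k$ for a client of type $\theta$ and age $s\ge0$ is
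$$u_k(\theta,s)=g_k(d_\theta(k)-s).$$
It is the probability that an independent stationary run of CCE-MP would not send the chunk in the time the client has left.

Write $a\succeq b$ if $u_a(\theta,s)\ge u_b(\theta,s)$ for all $\theta$ and $s$. Chunks $a$ and $b$ are *comparable* if $a\succeq b$ or $b\succeq a$.

The following identity is used in both directions of the proof. Consider a group of clients that every new arrival joins, and let $z$ be the time left to its earliest $k$-deadline. Then $z$ decreases at unit speed, and an arrival of type $\theta$ replaces it by $\min(z,d_\theta(k))$. For $0<z\le\infty$, the expected growth rate of $g_k(z)$ is
$$\rho_kQ_k(z)+\sum_{\theta:\,d_\theta(k)<z}\mu_\theta\,\rho_k\int_{d_\theta(k)}^{z}Q_k(y)\,dy=\rho_k, \tag{2}$$
because $-Q_k'(y)=Q_k(y)\sum_{\theta:\,d_\theta(k)<y}\mu_\theta$ almost everywhere. For $z\le0$ the growth rate is zero.

### B. The Criterion

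**Proposition 1.** *With common caches, CCE-MP minimizes the average bandwidth among causal mechanisms if and only if every two uncached chunks are comparable.*

We use three lemmas. The first is the chain-rule argument behind the acyclic bound in index coding [14].

**Lemma 1.** *If $Y_{k+1}$ determines $(Y_k,W_k)$ for $1\le k<K$, then $\sum_{k=1}^K I(W_k;X\mid Y_k)\le H(X)$ for every $X$.*

*Proof:* For $k<K$, the $k$-th term is at most $H(X\mid Y_k)-H(X\mid Y_{k+1})$. The last term is at most $H(X\mid Y_K)$. These bounds sum to $H(X\mid Y_1)\le H(X)$. ∎

The main step is to average such bounds into a potential that follows the request process.

**Lemma 2.** *Suppose that $1\succeq2\succeq\dots\succeq K$. Let $Z$ be a fixed collection of chunks other than $W_1,\dots,W_K$. Define*
$$e_k(t)=H(W_k\mid W_{<k},Z,X[t_j,t]),$$
*where $j$ is the largest index of a client whose $k$-deadline is at most $t$. Set $e_k(t)=0$ if there is no such client. Then every causal mechanism, whether or not it meets the deadlines, satisfies*
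$$E[N(T)]\ge\sum_{k=1}^K\rho_k\Big(T-E\int_0^Te_k(t)\,dt\Big)-K. \tag{3}$$

*Proof:* See Appendix A. ∎

**Lemma 3.** *If $a$ and $b$ are incomparable, a causal mechanism that sends only $W_a$, $W_b$ and $W_a\oplus W_b$ meets all deadlines for these two chunks, without caches, at a bandwidth strictly below $\rho_a+\rho_b$.*

*Proof:* See Appendix B. ∎

*Proof of Proposition 1:* Suppose that all uncached chunks are comparable. Since $\succeq$ is transitive, we can label them so that $1\succeq\dots\succeq K$. Let $Z$ be the cache. Decodability gives $e_k(t)=0$, so (3) yields $B\ge B_{\rm MP}$. If instead two uncached chunks are incomparable, deliver them by Lemma 3 and all others by CCE-MP. ∎

## IV. VoD Delivery under Different Access Patterns

Suppose that all clients wanting chunk $k$ have the same lag $x_k$, and let $\lambda_k$ be their total rate. Then $\rho_k=1/(x_k+1/\lambda_k)$, and for these clients
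$$1-u_k(\theta,s)=\Big(1-\frac{s}{x_k}\Big)^+\frac{\lambda_kx_k}{1+\lambda_kx_k}. \tag{4}$$

### A. Full Access Pattern

*1) One video:* Here the converse holds without any restriction on the form of the caches.

**Proposition 2.** *Let the library be one video of $n$ chunks, requested in full at rate $\lambda$, and let $0\le C\le n$ be an integer. Let each client $j$ cache an arbitrary function $Z_j$ of the video with $H(Z_j)\le C$. The minimum average bandwidth over all such caches and all causal mechanisms is*
$$\sum_{k=C+1}^{n}\frac1{x_k+1/\lambda}. \tag{5}$$
*It is attained by caching the first $C$ chunks and using CCE-MP.*

*Proof:* See Appendix C. ∎

**Remark 1.** Fix the video length $L=nF$ and the cache size $l=CF$. In the small-chunk limit, (5) corresponds to
$$\frac r{f_B}\ln\frac{L+r/\lambda}{l+r/\lambda}\ \text{Hz}.$$
This is the full-access formula of [1], and for $l=0$ it is the bound of [2].

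*2) Several videos:* The single-video limits cannot be added.

**Proposition 3.** *Under full access with common caches, if at least two videos are not entirely cached, a causal XOR mechanism uses strictly less bandwidth than CCE-MP.*

*Proof:* Take uncached chunks $a$ and $b$ from different videos. A viewer of the first video has $u_a>0=u_b$, and a viewer of the second has $u_b>0=u_a$. Apply Lemma 3. ∎

**Remark 2.** As an example, let both chunks have lag 4. Suppose that $b$ is requested at times 0 and 5, and $a$ at times 2 and 7. Uncoded delivery needs four packets. Three packets suffice: $W_b$ at time 4, $W_a\oplus W_b$ at time 6, and $W_a$ at time 9. The XOR costs nothing extra if the last request never comes.

### B. Interval Access Pattern with Random Endpoints

For one video, let $\lambda_1\ge\dots\ge\lambda_n>0$ be the request rates of its chunks.

**Proposition 4.** *For one video with random endpoints and common caches, CCE-MP is optimal among causal mechanisms if and only if $\lambda_kx_k$ is nondecreasing over the uncached chunks.*

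*Proof:* Let $a<b$. A client wanting $b$ also wants $a$, and at age $x_a$ it has $u_a=1>u_b$. Hence the pair is comparable exactly when $a\succeq b$. By (4) at $s=0$, this requires $\lambda_ax_a\le\lambda_bx_b$.

Conversely, under that inequality both factors in (4) are at least as large for $b$ as for $a$. Clients that do not want $b$ have $u_b=0$. Thus $a\succeq b$, and Proposition 1 applies. ∎

**Remark 3.** If $\lambda_k\propto k^{-\kappa}$ with $\kappa\ge0$ and at least two chunks are uncached, coding helps exactly when $\kappa>1$. For the uniform endpoints of [1], $\lambda_kx_k\propto k(n-k+1)$. Coding then helps whenever two chunks in the second half of the video are uncached.

### C. Interval Access Pattern with Fixed-size Intervals

**Proposition 5.** *For one video with fixed-size intervals and common caches, a causal XOR mechanism uses strictly less bandwidth than CCE-MP whenever at least two chunks are uncached.*

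*Proof:* Let $a\ne b$ be uncached. At age $x_1$, a client that starts at $a$ has $u_a=1>u_b$, and a client that starts at $b$ has $u_b=1>u_a$. Apply Lemma 3. ∎

## V. Performance Evaluation

The evaluation in this section is analytical. The construction in Lemma 3 is not optimized, and the saving it guarantees may be small. The next result limits what any construction can achieve.

**Proposition 6.** *With common caches, every mechanism, causal or not, satisfies $B\ge B_{\rm MP}/2$. Under full access or random endpoints, with any number of videos, $B\ge(1-1/e)B_{\rm MP}$.*

*Proof:* See Appendix D. ∎

**Impact of chunk size.** Consider two videos under full access, or one video with uniform endpoints, and fix cached prefixes shorter than the videos. In both cases the saving persists as $\Delta\to0$.

To see this, fix two interior uncached offsets $x_a<x_b$. Take them in different videos in the first case, and both in the second half of the video in the second. The mechanism for this pair depends only on $(x_a,x_b,\lambda_a,\lambda_b)$. Appendix B uses finitely many strict inequalities between continuous functions of these parameters, so its saving is bounded below by a positive constant on a neighborhood. That neighborhood contains $\Omega(1/\Delta)$ disjoint pairs of chunks. Each chunk has $r\Delta$ bits, so the total saving in bits per second stays bounded away from zero.

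**Impact of causality.** Proposition 2 fails if the server knows future requests and at least two chunks are uncached. Let these chunks $a,b$ have lags $\alpha<\beta$, and take $0<\delta<\min(\alpha/2,\beta-\alpha)$. Consider requests at times
$$0,\quad \beta-\delta,\quad \beta+\delta,\quad \beta+\alpha,\quad 2\beta+\alpha-\delta.$$
CCE-MP sends $W_a$ for clients 1, 2, 4 and 5, and $W_b$ for clients 1, 3 and 5. This makes seven packets, whereas the following six meet every deadline.

| Time | $\alpha$ | $\beta$ | $\beta+\alpha-\delta$ | $\beta+\alpha+\delta$ | $2\beta+\alpha$ |
|---|---|---|---|---|---|
| Packets | $W_a$ | $W_b$ | $W_a\oplus W_b$ | $W_a$ | $W_a,\ W_b$ |

Each listed time is a client's deadline, and the schedule remains valid when the arrivals and these deadlines are slightly perturbed. Such groups of requests, with a silence longer than $\beta$ on each side, occur with positive frequency. Using this schedule on them and CCE-MP elsewhere gives a bandwidth below (5). In particular, CCE-MP is not optimal among codes on every request sequence, and Proposition 2 depends on the unpredictability of the arrivals.

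## VI. Conclusion

For Poisson requests and common caches, the order of the chunks by urgency decides whether a causal code can improve on CCE-MP. The classical bandwidth formula is exact for one video watched in full, even with arbitrary caches. It can be beaten for several videos, for uniform endpoints and for fixed-size intervals. In those cases the exact coded optimum remains open, and with common caches it lies in $[B_{\rm MP}/2,\,B_{\rm MP})$.

## Appendix A: Proof of Lemma 2

Suppose that $J$ clients have arrived by time $t$. For $1\le j\le J$ and $k\le K$, put
$$h_{jk}=H(W_k\mid W_{<k},Z,X[t_j,t]),\qquad z_{jk}=\min_{j\le i\le J}\big(t_i+d_{\theta_i}(k)-t\big).$$
Also put $h_{0k}=0$, $h_{J+1,k}=1$ and $z_{J+1,k}=\infty$. A later client has heard fewer packets. Hence the weights $w_{jk}=h_{jk}-h_{j-1,k}$, for $1\le j\le J+1$, are nonnegative and sum to one. Define
$$\Phi(t)=\sum_{k=1}^K\sum_{j=1}^{J+1}w_{jk}\,g_k(z_{jk}).$$
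Then $\Phi(0)=0$ and $0\le\Phi\le K$. Events at the same instant are processed one at a time, arrivals first.

*Effect of a packet.* For $j\le J$ we have $g_k(z_{jk})=\max_{j\le i\le J}u_k(\theta_i,t-t_i)$. This is nonincreasing in $j$. By the assumed order, it is also nonincreasing in $k$.

For $0<y<1$, let $j_k(y)$ be the largest $j$ with $g_k(z_{jk})>y$, or $0$ if there is none. Then $J\ge j_1(y)\ge\dots\ge j_K(y)$, and
$$\Phi=\int_0^1\sum_{k=1}^K h_{j_k(y),k}\,dy. \tag{6}$$

Let a packet $X$ be sent. It does not change the indices $j_k(y)$. For those $k$ with $j_k(y)\ge1$, which form an initial segment, let $Y_k$ consist of $W_{<k}$, $Z$, and the packets heard by client $j_k(y)$ before $X$. Since $j_{k+1}(y)\le j_k(y)$, the variable $Y_{k+1}$ determines $(Y_k,W_k)$.

The integrand of (6) decreases by $\sum_k I(W_k;X\mid Y_k)$, which is at most $H(X)$ by Lemma 1. Thus a packet lowers $\Phi$ by at most its length.

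*Effect of time and arrivals.* Between events, the weights are constant and each $z_{jk}$ decreases at unit speed. A new client $J+1$ has heard nothing, so its entropy $h_{J+1,k}$ equals $1$, as in the convention above. Its arrival therefore leaves the existing weights unchanged and appends a zero weight. If its type is $\theta$, it replaces every $z_{jk}$ with $j\le J+1$ by $\min(z_{jk},d_\theta(k))$.

By causality, the weights just before time $t$ depend only on earlier requests and the seed. The compensation formula for Poisson processes therefore applies to the jumps at arrivals. By (2), the expected total increase of $\Phi$ from time and arrivals during $[0,T]$ is
$$E\int_0^T\sum_{k=1}^K\rho_k\sum_{j:\,z_{jk}>0}w_{jk}\,dt. \tag{7}$$

Let $j^*$ be the largest index of a client whose $k$-deadline is at most $t$, or $0$ if there is none. Then $z_{jk}>0$ exactly when $j>j^*$. The inner sum in (7) is therefore $1-h_{j^*k}=1-e_k(t)$. Combining the two effects gives
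$$K\ge E[\Phi(T)]\ge\sum_{k=1}^K\rho_k\Big(T-E\int_0^Te_k(t)\,dt\Big)-E[N(T)],$$
which is (3). ∎

## Appendix B: Proof of Lemma 3

We ignore all other chunks, and all clients that want neither $a$ nor $b$. Let $D$ be the largest finite lag for these two chunks. At the current time $t$, write
$$V_k(\tau)=\max\{u_k(\theta_j,t-t_j):\tau<t_j\le t\},$$
with $\max\emptyset=0$.

The server keeps two marks $\tau_a,\tau_b$, initially zero. Chunk $k$ is *due* when $V_k(\tau_k)=1$, that is, when a client that arrived after $\tau_k$ reaches its $k$-deadline. The server then takes a step, handling $a$ first if both chunks are due. Unless a rule below applies, the step is *plain*: it sends $W_k$ and sets $\tau_k=t$.

Let $\Psi=V_a(\tau_a)+V_b(\tau_b)$. A plain step lowers $\Psi$ by $1$. Every other step will send one packet of unit length and lower $\Psi$ by $1+\gamma$, with a *gain* $\gamma\ge0$. By (2), time and arrivals raise $\Psi$ at expected rate at most $\rho_a+\rho_b$. Since $\Psi(0)=0$ and $\Psi(T)\ge0$,
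$$E[N(T)]\le(\rho_a+\rho_b)T-E[\text{total gain by time }T]. \tag{8}$$

We distinguish two cases. In each we give the rules, check the deadlines, and exhibit four arrivals that produce a positive gain. These arrivals are assumed to follow a silence longer than $D$, so all earlier deadlines and packets precede them.

### Case 1: One chunk is never needed later than the other

Say $d_\theta(a)\le d_\theta(b)$ for every type $\theta$.

*Rule.* Suppose that $a$ is due, the previous packet was $W_b$, and
$$\gamma=V_b(\tau_b)-V_a(\tau_b)>0.$$
Send $W_a\oplus W_b$ and replace $(\tau_a,\tau_b)$ by $(\tau_b,t)$.

In terms of the old marks, $\Psi$ changes from $1+V_b(\tau_b)$ to $V_a(\tau_b)<1$. It drops by $1+\gamma$, and neither chunk remains due.

*Deadlines.* Every step preserves two properties.

- Clients that arrived by $\tau_a$ know $W_a$.
- Clients that arrived by $\tau_b$ have heard $W_b$ or $W_a\oplus W_b$.

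For the XOR step, the first property holds because the previous packet, $W_b$, was sent at the old $\tau_b$.

After the steps taken at a client's $k$-deadline, chunk $k$ is not due, so that client arrived by $\tau_k$. Hence every $a$-deadline is met. At its $b$-deadline a client knows $W_a$, because its $a$-deadline is no later. It can therefore decode $W_b$.

*A positive gain.* By incomparability and continuity, there are $\theta$ and $s>0$ with
$$\gamma_0=u_b(\theta,s)-u_a(\theta,s)>0.$$
Put $\alpha=d_\theta(a)$ and $\beta=d_\theta(b)$. Then $s<\alpha\le\beta<\infty$. Some type $\eta$ has $d_\eta(a)<d_\eta(b)$, since otherwise $u_a=u_b$. Choose $\delta>0$ with
$$2\delta<\min\{\beta,\ d_\eta(b)-d_\eta(a),\ \alpha-s\}.$$
Consider the following arrivals, with times measured from that of client 1.

| Client | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Type | $\theta$ | $\eta$ | $\theta$ | $\theta$ |
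| Time | $0$ | $\beta-2\delta-d_\eta(a)$ | $\beta-\delta$ | $\beta-\delta+\alpha-s$ |

The first $b$-deadline is $\beta$. Clients 1 and 2 receive $W_a$ by time $\beta-2\delta$, in one or two steps. The first of these steps is plain because $V_a(\tau_b)=1$. The second, if it occurs, is plain because it follows $W_a$.

Client 3 then arrives, $W_b$ is sent at time $\beta$, and client 4 arrives. At time $\beta-\delta+\alpha$, client 3 makes $a$ due. The only arrival since $\tau_b=\beta$ is client 4, whose age is $s$. The rule applies with gain $\gamma_0$.

### Case 2: Each chunk is needed first by some type

There are types $\theta,\eta$ with
$$\alpha=d_\theta(a)<d_\theta(b),\qquad \beta=d_\eta(b)<d_\eta(a).$$
By symmetry, assume $\alpha\le\beta$.

*Rule (i).* Suppose that $a$ is due and the previous packet was $W_b$. Let $G$ be the set of clients that arrived after $\tau_b$. If the earliest $b$-deadline in $G$ is finite and strictly precedes every $a$-deadline in $G$, send $W_a\oplus W_b$ and set $\tau_a=t$. The gain is zero.

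*Rule (ii).* Suppose that only $b$ is due, the previous packet was $W_a\oplus W_b$, and
$$\gamma=V_a(\tau_a)-V_b(\tau_a)>0.$$
Send $W_a$ and replace $(\tau_a,\tau_b)$ by $(t,\tau_a)$. In terms of the old marks, $\Psi$ changes from $V_a(\tau_a)+1$ to $V_b(\tau_a)<1$. It drops by $1+\gamma$, and neither chunk remains due.

*Deadlines.* We claim that clients that arrived by $\tau_k$ know $W_k$, except that the members of $G$ may lack $W_a$ between an XOR and the next packet.

At an XOR step, clients that arrived by $\tau_b$ have heard $W_b$ and decode $W_a$. The next packet is uncoded, so it gives both chunks to every member of $G$. All clients present at the XOR then know both chunks, which justifies the new marks in rule (ii). This proves the claim.

That next packet is sent no later than the earliest $b$-deadline in $G$, hence before every $a$-deadline in $G$. So the exception causes no missed deadline, and all deadlines are met.

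*A positive gain.* Since $u_a(\theta,\alpha)=1>u_b(\theta,\alpha)$, there is $s\in(0,\alpha)$ with
$$\gamma_0=u_a(\theta,s)-u_b(\theta,s)>0.$$
Choose $\delta>0$ with $2\delta<\min\{\alpha,\ d_\eta(a)-\beta,\ \beta-s\}$, and consider these arrivals.

| Client | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Type | $\eta$ | $\theta$ | $\eta$ | $\theta$ |
| Time | $0$ | $\beta+2\delta-\alpha$ | $\beta+\delta$ | $2\beta+\delta-s$ |

First, client 1 makes $b$ due at time $\beta$. This step is plain because $V_b(\tau_a)=1$. At time $\beta+2\delta$, client 2 makes $a$ due, and rule (i) applies with $G=\{3\}$. At time $2\beta+\delta$, client 3 makes $b$ due. The only arrival since $\tau_a$ is client 4, whose age is $s$. Rule (ii) applies with gain $\gamma_0$.

### Frequency of gains

In both cases, the order of events used above follows from strict inequalities, and the urgencies are continuous. A sufficiently small perturbation of the four arrival times therefore still gives a gain of at least $\gamma_0/2$. In either table, at most $3D$ elapses from the first arrival to the gain.

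Divide time into blocks of length $6D$, and translate the table so that its first arrival is $2D$ into a block. With a fixed probability $p>0$, the arrivals in the block are exactly such a perturbation of the table. By (8),
$$B\le\rho_a+\rho_b-\frac{p\gamma_0}{12D}<\rho_a+\rho_b.\qquad∎$$

## Appendix C: Proof of Proposition 2

Achievability follows from (1). For the converse, (4) gives $1\succeq\dots\succeq n$. We apply Lemma 2 with $K=n$ and $Z$ empty, so that the caches enter only through the terms $e_k(t)$.

For client $j$, put $Y_k=(W_{<k},X[t_j,t_j+x_k])$ and $f_{jk}=H(W_k\mid Y_k)\in[0,1]$. The client decodes $W_k$ from $(Y_k,Z_j)$, so $f_{jk}=I(W_k;Z_j\mid Y_k)$. Since $Y_{k+1}$ determines $(Y_k,W_k)$, Lemma 1 gives $\sum_kf_{jk}\le H(Z_j)\le C$. As $\rho_k$ decreases in $k$, it follows that
$$\sum_{k=1}^n\rho_kf_{jk}\le\sum_{k=1}^C\rho_k. \tag{9}$$

We have $e_k(t)=0$ for $t<t_1+x_k$, and $e_k(t)\le f_{jk}$ for $t\in[t_j+x_k,t_{j+1}+x_k)$. The part of the latter interval inside $[0,T]$ has length at most
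$$\ell_j=\min(t_{j+1},T)-\min(t_j,T).$$
Since $\sum_j\ell_j\le T$, inequality (9) gives, for every request sequence,
$$\sum_{k=1}^n\rho_k\int_0^Te_k(t)\,dt\le\sum_j\ell_j\sum_{k=1}^n\rho_kf_{jk}\le T\sum_{k=1}^C\rho_k.$$
Substituting in (3) yields $E[N(T)]\ge T\sum_{k>C}\rho_k-n$. Dividing by $T$ and letting $T\to\infty$ proves (5). ∎

## Appendix D: Proof of Proposition 6

We adapt the sliding-window entropy argument used for proactive broadcasting and diversity coding [5], [15]. Let $Z$ be the common cache. Give each uncached chunk a window length $\omega_k>0$, and label these chunks so that $\omega_1\le\dots\le\omega_K$.

For a packet $X$, let $P_X(v)$ denote the packets sent from time $v$ onward that precede $X$. If $X$ is sent at time $t$ and $0<y<1$, Lemma 1 gives
$$\sum_kI\big(W_k;X\mid W_{<k},Z,P_X(t-y\omega_k)\big)\le H(X).$$
Integrate over $y$, substituting $v=t-y\omega_k$ in the $k$-th term. Sum over the packets sent by time $T>\omega_K$, and discard the contributions with $v\notin[0,T-\omega_k]$. The chain rule gives
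$$N(T)\ge\sum_k\frac1{\omega_k}\int_0^{T-\omega_k}I\big(W_k;X[v,v+\omega_k]\mid W_{<k},Z\big)\,dv.$$

The integrand equals $1$ if some client arrives after $v$ and has its $k$-deadline by $v+\omega_k$. This event has probability $1-Q_k(\omega_k)$. Since the window lengths were arbitrary,
$$B\ge\sum_k\sigma_k,\qquad \sigma_k=\sup_{\omega>0}\frac{1-Q_k(\omega)}{\omega}.$$

By definition, $Q_k(\omega)\ge(1-\sigma_k\omega)^+$. Integrating gives $1/\rho_k\ge1/(2\sigma_k)$, which proves the first claim.

Under full access or random endpoints, all clients wanting chunk $k$ have the same lag, say $x$. Taking $\omega=x+1/\lambda_k=1/\rho_k$ gives $Q_k(\omega)=1/e$, and hence $\sigma_k\ge(1-1/e)\rho_k$. ∎
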